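# The Price of Monotone Truncation: Exact Rates for Robust Empirical Risk Minimization from a Dependent Trajectory with Pareto-Type Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the shape of the truncation function affects robust empirical risk minimization from one dependent trajectory. Lu et al. [2026] drop the customary requirement that this function be monotone, and test their estimator on Pareto data. We ask what that freedom is worth. We consider losses whose tails are unknown mixtures of power laws with indices at least $\tau\in(1,2)$, and determine the best excess-risk exponent for each shape. Concave and standard redescending truncations are limited to the classical exponent $r_0$, which equals $(\tau-1)/\tau$ under exponential mixing. The best exponent for monotone truncations is $\pi r_0/\{2+(2\pi-4)r_0\}$. Without monotonicity it is $\frac2\pi\arcsin\sqrt{r_0}$, which is minimax among all estimators. The three exponents are strictly increasing, and the same formulas hold under polynomial mixing. We also find the exact exponent with which the log-truncated criterion can estimate the risk itself.

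## 1 Introduction

Empirical risk minimization (ERM) is unreliable when losses have infinite variance, because a few observations can determine the fit. A common remedy applies a truncation function $\psi$ to each loss before averaging. Lu et al. [2026] analyse this remedy on a single $\beta$-mixing trajectory. Unlike earlier work, they allow any $\psi$ inside a logarithmic envelope, monotone or not, and their experiments use Pareto errors. Their guarantee is the same for every $\psi$ in the envelope. This suggests a question: *on Pareto-type losses, can a non-monotone truncation learn faster than every monotone one?*

The difficulty lies in the truncation bias. If the tail index were known, one could cancel this bias by overweighting moderate losses. Along a trajectory, however, the index may vary with the state, so the marginal tail is an unknown mixture of powers. One function must then cancel the bias for a continuum of indices. It must also keep the variance small when extreme losses arrive in clusters.

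**Main Contribution.** We solve this trade-off exactly, at the level of exponents.

1. We find the best excess-risk exponents for concave-type, monotone and unrestricted truncations, under exponential and polynomial mixing. Monotonicity always costs a power of the sample size (Theorem 1).
2. We find the best exponent with which the log-truncated criterion estimates the risk, as a function of the order of its envelope (Theorem 2).
3. We construct an explicit oscillating truncation that is minimax optimal in both sample size and dimension, up to logarithms (Theorem 3).

**Related work.** Three lines of research are closest to ours.

*Robust learning under moment conditions.* Logarithmic truncation is due to Catoni [2012]. Chen et al. [2021] and Xu et al. [2023] extend it to infinite variance with monotone $\psi$. Given only a moment of order $\tau$, the exponent $(\tau-1)/\tau$ cannot be improved [Devroye et al., 2016]; see van Parys and Zwart [2026] for recent optimality results. Dependent data are treated by Roy et al. [2021], Mulumudi et al. [2026], Lovas and Tukora [2026] and Lu et al. [2026]. We obtain larger exponents by using the power-law form of the tails.

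*Tail extrapolation.* Peng [2001] and Brahimi et al. [2012] estimate an infinite-variance mean by fitting the leading power of the tail. This can be faster than our rates when the leading power is well separated from the others. Our class has no such separation. For example, an index uniformly distributed on $[\tau,2]$ gives a tail of order $u^{-\tau}/\log u$.

*Linear functionals and analytic continuation.* For independent data, minimax rates for linear functionals are governed by a modulus of continuity [Donoho and Liu, 1991]. Polyanskiy and Wu [2021] show that the average of an unconstrained transform attains them, and evaluate several by complex analysis. Brown and Grabovsky [2024] obtain an arcsine exponent for extrapolating completely monotone functions. Theorem 3, our unrestricted benchmark, follows these ideas and uses interpolation nodes in the style of Newman [1964] and Stenger [1993]. Lemma 2 adapts the range-restriction idea of Mhaskar and Saff [1985], and Lemma 3 uses a Markov chain of Doukhan et al. [1994]. We know of no earlier determination of the shape-constrained exponents.

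## 2 Problem statement and preliminaries

We observe $\xi_1,\dots,\xi_T$ from a stationary process on a Polish space. The risk is $R(\theta)=\mathbb E[\ell(\theta;\xi)]$, and the excess risk is $R(\theta)-\min_\Theta R$. Fix $\tau\in(1,2)$, $\kappa\in[0,1)$, $K\ge1$ and $\sigma\ge2$.

**Assumption 1** (Lipschitz loss). *The set $\Theta\subset[-1,1]^p$ is compact, $\ell\ge1$, and $|\ell(\theta;\xi)-\ell(\theta';\xi)|\le H_\xi\|\theta-\theta'\|$ with $\mathbb E[H_\xi]\le K$.*

The condition $\ell\ge 1$ is a normalization for losses bounded below, since adding a constant leaves the excess risk unchanged.

**Assumption 2** (Mixing). *The $\beta$-mixing coefficients satisfy $\beta(k)\le Ke^{-k/K}$ if $\kappa=0$, and $\beta(k)\le Kk^{-1/\kappa}$ if $\kappa>0$.*

The case $\kappa=0$ is the one studied by Lu et al. [2026].

**Assumption 3** (Pareto-type tails). *For each $\theta$ there is a signed measure $\nu_\theta$ on $[\tau,\infty)$, of total variation at most $K$, such that*
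$$\Big|\mathbb P\{\ell(\theta;\xi)>\sigma x\}-\int x^{-s}\,\nu_\theta(ds)\Big|\le KT^{-1/2}x^{-\tau},\qquad x\ge1 .$$

**Remark 1** (Scope). The measure $\nu_\theta$ is unknown, and nothing is assumed below the level $\sigma$. Suppose $\mathbb P(X>x)=x^{-a}$ for $x\ge1$, with $a\ge\tau$, and let $\varsigma>0$ and $|m|+\varsigma\le\sigma$. The binomial series represents the tail of $m+\varsigma X$ exactly, with total variation at most $\{\varsigma/(\sigma-|m|)\}^a\le1$. Hence every mixture over such shifts, scales and indices is covered.

Throughout, we write
$$c=\frac{\tau(1-\kappa)}2,\qquad d=\tau-c,\qquad r_0=\frac{\tau-1}{\tau(1+\kappa)},\qquad \mathsf r(b)=\frac{b}{2(b+1-c)},$$
so that $r_0=\mathsf r(\tau-1)<1/2$. For $T\geq3$ and a failure probability $\delta\in(0,1)$, the effective sample size is
$$n=\frac{\delta^\kappa\,T}{p\log^3(T/\delta)} .$$
The letter $C$ denotes constants depending only on $\tau,\kappa,K$, and on the fixed parameters $\gamma,b,\eta$ where these appear.

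## 3 Truncation shapes and estimators

Fix $\gamma\in(1,2)$ and let $\lambda(x)=|x|^\gamma/\gamma$. As in Lu et al. [2026], a function $\psi$ is *admissible* if
$$-\log\{1-x+\lambda(x)\}\le\psi(x)\le\log\{1+x+\lambda(x)\},\qquad x\in\mathbb R. \tag{1}$$
Their unpenalized estimator is the case $\Psi(u)=\psi(\alpha u)/\alpha$ of
$$\widehat\theta_\Psi\in\arg\min_{\theta\in\Theta}\widehat R_\Psi(\theta),\qquad \widehat R_\Psi(\theta)=\frac1T\sum_{t=1}^T\Psi\big(\ell(\theta;\xi_t)\big). \tag{2}$$

Conversely, every bounded $\Psi$ defines one of their estimators. Increasing affine changes of $\Psi$ preserve the minimizers, and the envelope (1) contains $[\log2,\log\frac52]$ for all $x\ge1$. We therefore study (2) for general measurable $\Psi$.

We call $\Psi$ *concave-type* if, for some $u_*\le\infty$, it is concave up to $u_*$ and nonincreasing from $u_*$ on. This includes hard truncation. It also includes the function $\psi(x)=\frac12\log\frac{1+x+\lambda(x)}{1-x+\lambda(x)}$ used in the experiments of Lu et al. [2026]. Indeed, on $x>0$ its derivative $\{1-(\gamma-1)\lambda\}/\{(1+\lambda)^2-x^2\}$ has a decreasing numerator and a positive increasing denominator.

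### 3.1 Main results

Fix $p,\sigma,K$. A sequence $(\Psi_T)$ *attains the exponent* $r$ if the following holds for all large $T$ and every problem satisfying Assumptions 1–3: with probability at least $19/20$, every minimizer in (2) has excess risk at most $T^{-r}$. The *best exponent* of a class is the supremum of the exponents attained by sequences in that class. In all lower bounds, $K$ is assumed to exceed a constant $K_0(\tau,\kappa)$.

**Theorem 1** (Price of monotonicity). *The best exponents of concave-type, nondecreasing and arbitrary truncations are, respectively,*
$$r_0,\qquad r_{\rm mon}=\mathsf r\Big(\frac\pi2(\tau-1)\Big)=\frac{\pi r_0}{2+(2\pi-4)r_0},\qquad r_*=\frac2\pi\arcsin\sqrt{r_0}.$$
*They satisfy $r_0<r_{\rm mon}<r_*<1/2$.*

The middle exponent has a simple reading. Truncation at level $V$ has stochastic error of order $V^{1-c}n^{-1/2}$ and bias of order $V^{-(\tau-1)}$. Small monotonicity-preserving oscillations below $V$ multiply the exponent of the bias by up to $\pi/2$, at no cost in the order of the variance. The theorem shows that no other monotone design has a better exponent.

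**Remark 2** (What must be given up). The monotone lower bound uses only $\Psi\ge\Psi(1)$. To exceed $r_{\rm mon}$, a truncation must therefore score some losses below the smallest possible loss. A ridge penalty does not affect either shape-constrained lower bound, because the hard problems have two parameters of equal norm.

Affine changes are no longer free when $\widehat R_\Psi$ is used to estimate the risk. The order $\gamma$ of the envelope then matters.

**Theorem 2** (Accuracy within the envelope). *Let $1<\gamma<\tau$ and $b_\gamma=\gamma-1+\frac\pi2(\tau-\gamma)$.*

*(i) For $0<b<b_\gamma$ and $n\ge C$, there are $\alpha>0$ and a nondecreasing admissible $\psi$ such that, under Assumptions 1–3, $\Psi=\psi(\alpha\,\cdot)/\alpha$ satisfies*
$$\sup_{\theta\in\Theta}|\widehat R_\Psi(\theta)-R(\theta)|\le C\sigma n^{-\mathsf r(b)}$$
*with probability at least $1-\delta$.*

*(ii) Suppose admissible pairs $(\psi_T,\alpha_T)$, monotone or not, make this supremum at most $T^{-r}$ with probability at least $19/20$, for all large $T$ and all problems satisfying Assumptions 1–3. Then $r\le\mathsf r(b_\gamma)$.*

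As $\gamma$ decreases from $\tau$ to $1$, the best exponent increases from $r_0$ to $r_{\rm mon}$. The moment-based exponent $(\gamma-1)/\gamma$ moves in the opposite direction.

**Theorem 3** (Minimax truncation).

*(i) For $n\ge e^{10}$, the bounded function $\Psi$ defined in (10) satisfies, under Assumptions 1–3 and with probability at least $1-\delta$,*
$$R(\widehat\theta_\Psi)-\min_\Theta R\le2\sup_{\theta\in\Theta}|\widehat R_\Psi(\theta)-R(\theta)|\le C\sigma n^{-r_*}.$$

*(ii) Let $T\ge e^{10}p$. For every estimator there is a problem satisfying Assumptions 1–3 on which its excess risk is at least $C^{-1}(p/T)^{r_*}$ with probability at least $1/8$. The problem has a linear loss on $[-1,1]^p$, and its observations are independent if $\kappa=0$.*

For comparison, Corollary 1 of Lu et al. [2026] gives $pT^{-(\gamma-1)/\gamma}$ up to logarithms when $\kappa=0$. On our class it requires $\gamma<\tau$, so its exponent is below $r_0$.

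### 3.2 Examples

In both examples the $U_t$ are independent uniform variables on $(0,1)$, independent of the covariates, states and actions. The index function $a(\cdot)\ge\tau$ is unknown and only measurable.

**Regression with autoregressive covariates.** Let $(X_t)$ satisfy Assumption 2, and let
$$Y_t=g(\theta^\star;X_t)+U_t^{-1/a(X_t)}-\frac{a(X_t)}{a(X_t)-1},$$
where $|g|\le G$ and $g$ is uniformly Lipschitz in $\theta$. Take $\ell=1+|Y-g(\theta;X)|$. Conditioning on $X_t$ and using Remark 1 gives Assumption 3 with $\sigma=2G+2+\tau/(\tau-1)$. Theorems 2 and 3 then estimate the prediction risk uniformly in $\theta$, without estimating $a(\cdot)$.

**Policy selection from a logged trajectory.** Let the state–action process $(x_t,A_t)$ satisfy Assumption 2, with binary actions chosen by a fair coin. The cost is $Y_t=U_t^{-1/a(x_t,A_t)}$. For a uniformly Lipschitz family of policies $\pi_\theta$, take $\ell=1+2\pi_\theta(A_t\mid x_t)Y_t$. Remark 1 gives Assumption 3 with $\sigma=3$. Here differences of losses are also heavy-tailed, so the tails affect the choice of policy as well as its evaluation.

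## 4 Numerical comparison

Table 1 evaluates the formulas of Theorem 1. We have not run simulations.

*Table 1: Best excess-risk exponents.*

| Mixing | $\tau$ | Concave-type | Monotone | Unrestricted |
|---|---|---|---|---|
| exponential | 1.1 | 0.091 | 0.129 | 0.195 |
| exponential | 1.3 | 0.231 | 0.287 | 0.319 |
| exponential | 1.6 | 0.375 | 0.412 | 0.420 |
| $\beta(k)\le Kk^{-2}$ | 1.3 | 0.154 | 0.206 | 0.257 |
| $\beta(k)\le Kk^{-2}$ | 1.6 | 0.250 | 0.306 | 0.333 |

The relative cost of monotonicity is largest for the heaviest tails. As $\tau\downarrow1$, we have $r_{\rm mon}\sim\frac\pi2r_0$ and $r_*\sim\frac2\pi\sqrt{r_0}$, so $r_*/r_{\rm mon}\to\infty$.

## 5 Conclusion and discussion

On Pareto-type losses, the shape of the truncation determines the rate. Monotone functions can beat the classical exponent, but only non-monotone ones reach the minimax exponent. Tail heaviness and dependence enter all three exponents through the single number $r_0$.

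Several limitations remain. Our constructions use $\tau,\kappa,\sigma$, and the monotone one is obtained by duality rather than by a formula. The criteria are nonconvex, and we do not address their optimization. The shape-constrained lower bounds in Theorem 1 use a two-point parameter set; we have not proved them for convex losses on convex sets. Finally, we have not verified Assumption 3 for the stationary law of an autoregression driven by Pareto innovations.

## A Proof of Lemma 1

For the upper bounds, write $X_t(\theta)=\ell(\theta;\xi_t)/\sigma$ and $\Psi(u)=\sigma\Phi(u/\sigma)$. If $\Phi$ is Lipschitz and equals $x$ on $[0,1]$, then $\mathbb E[X-\Phi(X)]=\int_1^\infty(1-\Phi')\,\mathbb P(X>x)\,dx$. Assumption 3 therefore gives
$$|\mathbb E[X-\Phi(X)]|\le K\sup_{s\ge\tau}\Big|\int_1^\infty(1-\Phi')x^{-s}dx\Big|+\frac K{\sqrt T}\int_1^\infty|1-\Phi'|x^{-\tau}dx. \tag{3}$$

**Lemma 1.** *Let $n,M\ge1$ and $U=n^{1/(2d)}$. Suppose $\Phi$ is $MT$-Lipschitz and $|\Phi(x)|\le M\{(x\vee1)\wedge U\}^c$. Under Assumptions 1–3, with probability at least $1-\delta$,*
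$$\sup_\theta\Big|\frac1T\sum_{t=1}^T\Phi(X_t(\theta))-\mathbb E\,\Phi(X_1(\theta))\Big|\le CMn^{-1/2}.$$

*Proof.* Take a net of $\Theta$ of radius $\delta/T^2$. Since $p\le T$, it can be chosen with log-cardinality at most $CL$, where $L=p\log(T/\delta)$. By Markov's inequality for $\sum_tH_{\xi_t}$, passing to the net costs at most $CM/T$, with probability at least $1-\delta/3$.

Fix a net point and let $Y_t=\Phi(X_t)$. Since $\mathbb P(X_t>x)\le2Kx^{-\tau}$, the decreasing quantile function of $|Y_t|$ satisfies
$$Q(v)\le CM(v\vee U^{-\tau})^{-(1-\kappa)/2}.$$
The inequality of Rio [1993] gives $|\mathrm{Cov}(Y_t,Y_{t+k})|\le2\int_0^{\beta(k)}Q^2$, where $\beta(0)=1$. Also $\#\{k:\beta(k)>v\}\le Cv^{-\kappa}\log(e/v)$. Hence, for every $m$,
$$\mathrm{Var}\Big(\sum_{t\le m}Y_t\Big)\le Cm\int_0^1v^{-\kappa}\log(e/v)\,Q(v)^2dv\le CmM^2\log^2T .$$

Cut the trajectory into blocks of length $m$. By Berbee [1987, Lemma 2.1], the odd blocks can be replaced by independent copies, each differing from its original with probability at most $\beta(m)$. The same holds for the even blocks. With probability at least $1-\delta/3$, the fraction of altered observations is at most $3\beta(m)/\delta$.

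Apply Bernstein's inequality to each parity and take a union bound over the net. Outside a further event of probability $\delta/3$, the deviation on the net is at most
$$CM\log T\sqrt{L/T}+C\|\Phi\|_\infty\{mL/T+\beta(m)/\delta\}.$$
The first term is at most $CMn^{-1/2}$. Choose $m=\lceil K\log(T/\delta)\rceil$ if $\kappa=0$, and $m=\lceil(n^{1/(1+\kappa)}/\delta)^\kappa\rceil$ otherwise. The expression in braces is then at most $Cn^{-1/(1+\kappa)}$. Since $\|\Phi\|_\infty\le Mn^{(1-\kappa)/(2+2\kappa)}$, the second term is also at most $CMn^{-1/2}$. □

## B Proof of Lemma 2

We use the extended maximum principle [Ransford, 1995]. On the slit half-planes and strips below, a subharmonic function that is bounded above, and has boundary limit superior at most $0$ outside a finite set, is at most $0$.

**Lemma 2.** *Fix $a,\eta,C_0>0$ and $\varepsilon\in(0,1]$. The following holds for all large $\Lambda$. If $W:[0,\infty)\to\mathbb R$ has total variation at most $C_0$ and vanishes on $[0,(1+\eta)\Lambda]$, there is a function $k$ supported in $[0,\Lambda+1]$ with $|k|\le\varepsilon$ and*
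$$\sup_{w\ge a}\Big|\int_0^\infty\{W(y)-k(y)\}e^{-wy}dy\Big|\le e^{-\pi a\Lambda/2}.$$

*Proof.* For a finite signed measure $\nu$ on $[a,\infty)$, define
$$f(z)=\int e^{-wz}\nu(dw),\qquad g(z)=\int_0^1f(z+t)\,dt,\qquad \mathcal N(\nu)=\|f\|_{L^1[0,\Lambda+1]}+e^{-\pi a\Lambda/2}\|\nu\|.$$
Then $|g(z)|\le\|\nu\|e^{-a\Re z}$ for $\Re z\ge0$, and $|g|\le\mathcal N(\nu)$ on $[0,\Lambda]$.

On $\{\Re z>0\}\setminus(0,\Lambda]$, using principal branches, consider the harmonic function
$$h(z)=\Re\big\{z\sqrt{1-\Lambda^2/z^2}+\Lambda\arcsin(\Lambda/z)\big\}.$$
It has boundary value $0$ on the imaginary axis and $\pi\Lambda/2$ on the slit, and $h(z)-\Re z$ is bounded. Thus $\log|g|+ah$ is subharmonic and bounded above. Its boundary values are at most $\log\mathcal N(\nu)+\pi a\Lambda/2$. The maximum principle gives
$$|g(y)|\le\mathcal N(\nu)\,e^{-a\{h(y)-h(\Lambda)\}},\qquad y\ge\Lambda .$$

Since $h'(y)=\sqrt{1-\Lambda^2/y^2}$, we have $h(y)-h(\Lambda)\ge y/C$ for $y\ge(1+\eta)\Lambda$. Uniformly over these $y$, as $\Lambda\to\infty$,
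$$\Big|\int_y^\infty f\Big|\le\sum_{j\ge0}|g(y+j)|\le o(1)\,\mathcal N(\nu).$$
Integration by parts then gives $|\int Wf|\le\varepsilon\mathcal N(\nu)$ for all $\nu$, once $\Lambda$ is large.

View $\int Wf$ as a functional of the pair $(f,\nu)$. These pairs form a subspace of the direct sum of $L^1[0,\Lambda+1]$ and the space of measures, normed as in $\mathcal N$. Extend the functional by the Hahn–Banach theorem. Its restriction to the first summand is integration against some $k$ with $|k|\le\varepsilon$. Its restriction to the second gives $|\int(W-k)f|\le\varepsilon e^{-\pi a\Lambda/2}\|\nu\|$. Take $\nu$ to be the unit mass at $w$. □

## C Proof of Lemma 3

Let $P$ be a law and $q$ a function with values in $(0,1]$. Put $\bar q=\int q\,dP$ and $dP^q=q\,dP/\bar q$. The *sticky chain* starts from $P$. From state $x$ it refreshes with probability $q(x)$, by drawing from $P^q$, and otherwise stays at $x$. It is stationary because $(1-q)P+\bar qP^q=P$.

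**Lemma 3.** *If $\bar q\ge1/4$, then $\beta(k)\le6\int e^{-kq/2}dP$. In particular, let $q=1/m$ on a set of "slow" states of mass at most $2v\le1/2$, and $q=1$ elsewhere. If $1\le m\le C'v^{-\kappa}$, then Assumption 2 holds with a constant depending only on $C'$ and $\kappa$.*

*Proof.* Run two copies from independent stationary starts, using the same draws from $P^q$ and the same uniform variables to decide refreshes. By the Markov property, $\beta(k)$ is at most the probability that they have not met after $k$ steps.

Consider the step with the smallest of the $k$ uniforms. Both copies refresh at that step, unless one of the two starts or one of the $k$ draws has its value of $q$ below that uniform. Therefore
$$\beta(k)\le2\int e^{-kq}dP+4\int kq\,e^{-kq}dP\le6\int e^{-kq/2}dP .$$
In the special case this is at most $6e^{-k/2}+12ve^{-k/(2m)}$. For $\kappa=0$ this decays exponentially. For $\kappa>0$, use $e^{-x}\le C_\kappa x^{-1/\kappa}$. □

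## D Proof of Lemma 4

For $s\ge\tau$, let $P_s$ be the following law of a variable $Z$. It has mass $1/4$ at $2$. On $\{Z>2\}$, the variable $x=Z/2$ has density $\frac{\tau-1}8x^{-s-1}$. The remaining mass, which exceeds $1/2$, is at $1$. These laws satisfy Assumption 3, and $\mu_s:=\mathbb E_sZ-1\in[1/4,1/2]$. Moreover $P_s\le P_\tau$ on $[2,\infty)$.

**Lemma 4.** *Let $0<r<1/2$, $\epsilon=T^{-r}$, $\Psi(1)=0$ and $\Psi(2)=1$. Suppose that, for every $s\ge\tau$ and every stationary process with marginal $P_s$ satisfying Assumption 2,*
$$\mathbb P\Big(\Big|\frac1T\sum_{t=1}^T\Psi(Z_t)-\mu_s\Big|\le3\epsilon\Big)\ge\frac78. \tag{4}$$
*For large $T$ there is $t_0\ge T^{1/2-r}$ such that the functions*
$$\Phi(x)=\frac{1+\Psi(2x)\mathbf 1\{|\Psi(2x)|\le t_0\}}2,\qquad \mathcal L(s)=\int_1^\infty\Phi(x)x^{-s-1}dx$$
*satisfy*
$$\sup_{s\ge\tau}\Big|\mathcal L(s)-\frac1{s-1}\Big|\le CT^{-r}\log T,\qquad \int_1^\infty|\Phi(x)|x^{-c-1}dx\le CT^{1/2-r}\log T. \tag{5}$$

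*Proof.* **Step 1: clusters force $\Psi$ to be small.** Put $v_0=C_0T^{-1/(1+\kappa)}$, with $C_0$ a large absolute constant. Suppose $P_\tau(|\Psi|\ge t)\ge v$ for some $t>0$ and $v\in[v_0,1/4]$.

Using an auxiliary label, declare slow a part of $\{|\Psi|\ge t\}$ of mass $v$ and a part of the atom at $1$ of mass $v$. Run the sticky chain with $m=v^{-\kappa}$. By Lemma 3, (4) applies to it.

The initial sojourn has mean length at most $3$. Later sojourns are i.i.d. with mean length $1/\bar q\le2$. Hence the first $\lfloor T/100\rfloor$ of them end before time $T$ with probability at least $0.97$. Each is both slow and of length at least $m/2$ with probability at least $v/m$. Since $Tv/m\ge C_0$, with probability at least $0.92$ the trajectory contains $N=\lceil Tv/(400m)\rceil\ge16$ such sojourns.

In each of these sojourns, a fair coin decides between the value $1$ and a value with $|\Psi|\ge t$. Condition on everything except these $N$ coins. Erdős [1945] shows that a uniformly random subset sum of $N$ real numbers of modulus at least $a$ lies in a given interval $I$ with probability at most $N^{-1/2}(1+|I|/a)$. Thus (4) implies
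$$\frac78\le0.08+N^{-1/2}\Big(1+\frac{12T\epsilon}{mt}\Big),$$
and so $t<C_1\epsilon\sqrt T\,v^{-c/\tau}$ for an absolute constant $C_1\geq1$.

Set $t_0=C_1\epsilon\sqrt T\,v_0^{-c/\tau}$, $D=\{|\Psi|>t_0\}$ and $\widetilde\Psi=\Psi\mathbf 1_{D^c}$. Then $P_\tau(D)\le v_0$. Under $P_\tau$, the decreasing quantile function of $|\widetilde\Psi|$ is at most $C\epsilon\sqrt T(v\vee v_0)^{-c/\tau}$, and that of $Z^d$ is at most $Cv^{c/\tau-1}$. The Hardy–Littlewood rearrangement inequality gives
$$\mathbb E_\tau[|\widetilde\Psi(Z)|Z^d]\le C\epsilon\sqrt T\log T,\qquad \mathbb E_\tau[\widetilde\Psi(Z)^2]\le C\epsilon^2T\log T .$$
The first inequality yields the second bound in (5).

**Step 2: the discarded values can be hidden.** Fix $s\ge\tau$, so that $P_s(D)\le v_0$. Run the sticky chain for $P_s$ with slow set $D$ and $m=100Tv_0=100C_0^{1+\kappa}v_0^{-\kappa}$. By Lemma 3, (4) applies.

The chain visits $D$ by time $T$ with probability at most $v_0+2Tv_0/m\le0.03$. Given no visit, its values are i.i.d. from $P_s(\cdot\mid D^c)$. Under this i.i.d. law, the event in (4) therefore has probability above $1/2$. Since $\mathbb E_s\widetilde\Psi^2\le\mathbb E_\tau\widetilde\Psi^2$, Chebyshev's inequality gives
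$$|\mathbb E_s[\Psi\mid D^c]-\mu_s|\le C\epsilon\sqrt{\log T}.$$
As $v_0\le C\epsilon$, the same bound holds for $\mathbb E_s\widetilde\Psi-\mu_s$. This difference equals $\frac{\tau-1}4\{\mathcal L(s)-1/(s-1)\}$. □

## E Proof of Lemma 5

**Lemma 5.** *Let $a,h,\varrho_0>0$ and $A\ge0$. Along a sequence $T\to\infty$, let $H_T$ be analytic on $\{\Re z>-\varrho_0\}$ and satisfy, uniformly,*
$$|H_T(z)|\le T^{A\max(-\Re z,0)+o(1)},\qquad \sup_{[a,\infty)}|H_T|\le T^{-h+o(1)}.$$
*If $|H_T(z_T)|\ge T^{-o(1)}$ for some $z_T\to0$, then $h\le\frac\pi2aA$.*

*Proof.* Define $v(z)=-A\Re z$ for $\Re z\le0$ and $v(z)=-\frac{2h}\pi\Re\arcsin(z/a)$ for $\Re z\ge0$. On the right half-plane slit along $[a,\infty)$, the function $v$ is bounded and harmonic. It equals $0$ on the imaginary axis and $-h$ on the slit. The maximum principle and the hypothesis on the left half give $\log|H_T|\le\{v+o(1)\}\log T$ everywhere.

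Apply the sub-mean inequality to $\log|H_T|$ on a circle of small fixed radius $\varrho$ around $z_T$. Dividing by $\log T$ and using the continuity of $v$, we obtain
$$0\le\frac1{2\pi}\int_0^{2\pi}v(\varrho e^{i\vartheta})\,d\vartheta=\frac\varrho\pi\Big(A-\frac{2h}{\pi a}\Big)+O(\varrho^3).$$
Let $\varrho\to0$. □

## F Proof of Theorem 2

**Part (i).** We first choose a base function strictly inside the envelope. We have $e^{\pm\operatorname{arsinh}x}=1\pm x+(\sqrt{1+x^2}-1)$, and $\sqrt{1+x^2}-1\le x^\gamma/2$ on $[0,1]$. For $x\ge1$, the upper side of (1) increases and the lower side decreases. Hence, for some $\varepsilon\in(0,1]$ depending on $\gamma$, the function $\operatorname{arsinh}(x\wedge1)$ stays at least $2\varepsilon(x\wedge1)^\gamma$ inside both sides for $x\ge0$.

Define $\psi_0(0)=0$, with $\psi_0'$ equal to $1$ on $[0,x_0]$, to $(1+x^2)^{-1/2}$ on $(x_0,1]$, and to $0$ afterwards. It differs from $\operatorname{arsinh}(x\wedge1)$ by at most $(x\wedge x_0)^3/6$. Fix $x_0\in(0,1)$ small enough that this is at most $\varepsilon(x\wedge1)^\gamma$. Every function within $\varepsilon(x\wedge1)^\gamma$ of $\psi_0$ then has an admissible odd extension.

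Fix $\eta\in(0,1/2]$. For large $V$, apply Lemma 2 with
$$a=\tau-\gamma,\qquad \Lambda=\frac{\log(x_0V)}{1+\eta},\qquad W(y)=\{1-\psi_0'(e^y/V)\}(e^y/V)^{1-\gamma}.$$
The variation of $W$ is at most $2x_0^{1-\gamma}$. With the resulting $k$, define
$$\Phi(0)=0,\qquad \Phi'(x)=\psi_0'(x/V)+k(\log x)\,(x/V)^{\gamma-1}.$$

For large $V$ the correction is supported in $[1,x_0V]$, where the first term equals $1$. Thus $0\le\Phi'\le2$ and $0\le\Phi(x)\le2(x\wedge V)$. The function $\psi(x)=\Phi(Vx)/V$ is within $\varepsilon(x\wedge1)^\gamma$ of $\psi_0$. It is therefore admissible and nondecreasing, and we take $\alpha=1/(\sigma V)$.

Substituting $x=e^y$ gives
$$\int_1^\infty(1-\Phi')x^{-s}dx=V^{1-\gamma}\int_0^\infty(W-k)e^{-(s-\gamma)y}dy .$$
By Lemma 2 and (3), the bias is at most $C(V^{-b'}+T^{-1/2})$, where
$$b'=\gamma-1+\frac{\pi(\tau-\gamma)}{2(1+\eta)}\ge\tau-1 .$$
Take $V=n^{1/\{2(b'+1-c)\}}$, which is at most $U$. Lemma 1 with $M=2V^{1-c}$ bounds the deviation by $CV^{1-c}n^{-1/2}$. Both errors are at most $Cn^{-\mathsf r(b')}$. Choose $\eta$ so that $b'\ge b$.

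**Part (ii).** We may assume $0<r<1/2$. Let $\epsilon=T^{-r}$ and $\Psi=\psi_T(\alpha_T\,\cdot)/\alpha_T$. Constant losses show that $|\Psi(j)-j|\le\epsilon$ for $j=1,2$. Hence $\Psi-1$, with its values at $1$ and $2$ reset to $0$ and $1$, satisfies (4).

Take $t_0,\Phi,\mathcal L$ from Lemma 4 and put
$$F(s)=\frac{(s-1)\mathcal L(s)-1}{s},\qquad A=\frac{1/2-r}{1-c}. \tag{6}$$
Since $\Phi$ is bounded, $F$ is analytic on $\Re s>0$. By (5),
$$F(1)=-1,\qquad \sup_{s\ge\tau}|F(s)|\le T^{-r+o(1)}. \tag{7}$$
For $b>0$, the inequality $r\le bA$ is equivalent to $r\le\mathsf r(b)$.

Let $V=1\vee\min\{1/(2\alpha_T),\,t_0/8\}$. The envelope implies $|\psi_T(y)-y|\le\lambda(y)$ for $y\ge0$, and $|\psi_T(y)|\le C(1+\log y)$ for $y\ge1$. In particular, nothing is discarded in Lemma 4 for $1<x\le V$. Together with $|\Phi|\le t_0$, this gives
$$|\Phi(x)-x|\le V^{1-\gamma}x^\gamma/\gamma\quad(1<x\le V),\qquad |\Phi(x)|\le CV\{1+\log(x/V)\}\quad(x>V).$$
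Thus $\Phi(x)\ge(1-1/\gamma)x$ on $(1,V]$, and (5) gives $V\le T^{A+o(1)}$. Pass to a subsequence along which $\log V/\log T\to A'\in[0,A]$.

Splitting the integral at $V$, we have
$$F(s)=\frac{s-1}s\Big\{\int_1^V(\Phi-x)x^{-s-1}dx+\int_V^\infty\Phi\,x^{-s-1}dx\Big\}-\frac{V^{1-s}}s .$$
Consequently,
$$|F(s)|\le CV^{1-\min(\Re s,\gamma)}\log T,\qquad \Re s\ge1/2. \tag{8}$$

The function $G(s)=V^{s-1}F(s)$ is bounded by $C\log T$ on the strip $1/2\le\Re s\le\gamma$, and $|G(1)|=1$. For fixed small $\eta>0$, slit the strip along $[\gamma-\eta,\gamma]$. The slit has harmonic measure $\omega_\eta>0$ as seen from $1$. The maximum principle gives
$$1\le\Big(\max_{[\gamma-\eta,\gamma]}|G|\Big)^{\omega_\eta}(C\log T)^{1-\omega_\eta}.$$
Letting $\eta\to0$ slowly, we find real $s_T\le\gamma$ with $s_T\to\gamma$ and $|G(s_T)|\ge T^{-o(1)}$.

If $r\le A'(\gamma-1)$, then $r\le b_\gamma A$. Otherwise, by (7) and (8), Lemma 5 applies to $H_T(z)=V^{\gamma-1}F(\gamma+z)$ with slope $A'$ and
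$$a=\tau-\gamma,\qquad h=r-A'(\gamma-1),\qquad z_T=s_T-\gamma .$$
It gives $r\le b_\gamma A'\le b_\gamma A$. In both cases $r\le\mathsf r(b_\gamma)$. □

## G Proof of Theorem 3

**A Blaschke product.** For $N\ge5$, let $h=\pi^2/(2N)$, $t_j=(j+\frac12)h$, $w_j=\cosh t_j$ and $J=\lceil2N/h\rceil$. Define
$$B(w)=\prod_{j=0}^{J-1}\frac{w_j-w}{w_j+w}.$$
Then $|B|=1$ on the imaginary axis and $B(-w)=1/B(w)$. We claim that
$$|B(w)|\le Cwe^{-N}\ \ (w\ge1),\qquad |B'(w_j)|\ge\frac{e^{-N}}{Chw_j},\qquad B(1-2r_0)\asymp e^{-(1-2r_*)N}. \tag{9}$$

Let $B_\infty$ be the product over all $j\ge0$. We have $\sum_{j\ge J}2e^N/w_j\le4e^{-N}/h\le1/2$. Hence the omitted factors have product in $[1/2,1]$ for $0\le w\le e^N$. For every $w\ge0$, each factor has modulus at most $1$. It therefore suffices to show $|B_\infty|\le Ce^{-N}$ on $[1,\infty)$, and to prove the last two claims for $B_\infty$.

Let $\phi(t)=\log\coth(|t|/2)$. This function is convex and decreasing on $(0,\infty)$, has integral $\pi^2/4$ there, and equals $\log(1/t)+O(1)$ on $(0,1]$. The identity $\frac{\cosh t-\cosh v}{\cosh t+\cosh v}=\tanh\frac{t-v}2\tanh\frac{t+v}2$ gives
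$$-\log|B_\infty(\cosh v)|=\sum_{j\in\mathbb Z}\phi(t_j-v).$$
Let $u$ and $h-u$ be the distances from $v$ to its neighbouring nodes. By the trapezoid inequality, the sum is at least
$$N+\frac{\phi(u)+\phi(h-u)}2-\frac1h\Big(\int_0^u\phi+\int_0^{h-u}\phi\Big)\ge N+\phi(h)-\frac2h\int_0^{h/2}\phi\ge N-C.$$
This proves the first claim.

Next, $|B_\infty'(w_j)|\sinh t_j=\frac12\exp\{-2\sum_{k\ge1}\phi(kh)\}$. By the midpoint inequality,
$$2\sum_{k\ge1}\phi(kh)\le\frac2h\int_{h/2}^\infty\phi=N-\log(1/h)+O(1).$$
This proves the second claim.

Finally, for fixed $w\in(0,1)$, the function $t\mapsto\log\frac{\cosh t+w}{\cosh t-w}$ is bounded and decreasing on $[0,\infty)$. Its integral is $\pi\arcsin w$, as differentiation in $w$ shows. So $-\log B_\infty(w)=\frac{2N}\pi\arcsin w+O(1)$. The third claim follows from $\frac2\pi\arcsin(1-2r_0)=1-2r_*$.

Now put $s_j=c+dw_j>\tau$ and $a_j=dw_j-c>0$, and define
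$$\mathcal B(s)=B\Big(\frac{s-c}d\Big)=\prod_{j<J}\frac{s_j-s}{s+a_j},\qquad M=\frac1{\mathcal B(1)}.$$
Since $(1-c)/d=1-2r_0$, (9) gives $Me^{-N}\asymp e^{-2r_*N}$.

**Part (i).** Take $N=\frac12\log n$ and $U=n^{1/(2d)}$. Define $b_j$ by partial fractions, and then $g$, through
$$G(s):=\frac{1-M\mathcal B(s)}{s-1}=\sum_{j<J}\frac{b_j}{s+a_j},\qquad g(x)=\sum_{j<J}b_jx^{-a_j-1}.$$
The truncation is
$$\Psi(u)=\sigma\Phi(u/\sigma),\qquad \Phi(x)=\begin{cases}x,&x\le1,\\ 1+\int_1^{x\wedge U}g,&x>1.\end{cases} \tag{10}$$

We have $\int_1^\infty g(x)x^{-s}dx=G(s)$. By (9), for $s\ge\tau$,
$$\Big|\int_1^\infty(1-g)x^{-s}dx\Big|=\frac{M|\mathcal B(s)|}{s-1}\le CMn^{-1/2}.$$
On the line $\Re s=c$ we have $|\mathcal B|=1$, so Plancherel's theorem gives $\int_1^\infty g^2x^{1-2c}dx\le CM^2$. By Cauchy–Schwarz, for $x\ge1$,
$$\int_1^x|g|\le CMx^c,\qquad \int_x^\infty|g(t)|t^{-\tau}dt\le CMx^{-d}.$$
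Use the second bound at $x=U$ and at $x=1$. Then (3) shows that the bias is at most $CMn^{-1/2}$.

The first bound is the growth condition of Lemma 1, with $CM$ in place of $M$. For its Lipschitz condition, (9) gives
$$|b_j|=\frac{Md}{(1+a_j)|B'(w_j)|}\le CMhe^N,$$
so $\sup_{x\ge1}|g(x)|\le CMNe^N\le CMT$. By Lemma 1, the deviation is also at most $CMn^{-1/2}$, and $Mn^{-1/2}\asymp n^{-r_*}$.

**Part (ii).** Take $N=\frac12\log(T/p)$ and $\epsilon=\epsilon_0e^{-N}$, where $\epsilon_0$ is a small constant. Define $m_j$ by
$$\mathcal R(z):=\frac{\epsilon}{\mathcal B(z)(z+a_0)(z+a_1)}=\sum_{j<J}\frac{m_j}{s_j-z}.$$
Since $\mathcal R(z)=O(|z|^{-2})$ at infinity, $\sum_jm_j=0$. By (9), $\sum_j|m_j|\le C\epsilon e^N\sum_jh/w_j\le C\epsilon_0$.

Let $\varrho=\sum_j(m_j)_+$, which we may take to be at most $1/4$. Define two Pareto mixtures on $[1,\infty)$ by
$$f_\pm(x)=(1-\varrho)\tau x^{-\tau-1}+\sum_j(m_j)_\pm\,s_jx^{-s_j-1}.$$
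Their difference $\Delta=f_+-f_-$ satisfies $\int_1^\infty\Delta(x)x^zdx=z\mathcal R(z)$ for $\Re z\le 1$. Evaluating at $z=1$, and applying Plancherel's theorem on $\Re z=c$, we get
$$\int x\Delta\,dx=\mathcal R(1)\ge C^{-1}\epsilon_0(p/T)^{r_*},\qquad \int\Delta^2x^{1+2c}dx\le C\epsilon^2. \tag{11}$$

For $v\in\{\pm1\}^p$, let $P_v$ be the law of $\xi=(I,\zeta,X)$. Here $(I,\zeta)$ is uniform on $\{1,\dots,p\}\times\{\pm1\}$, and $X$ has conditional density $f_{\zeta v_I}$. On $\Theta=[-1,1]^p$, take $\ell(\theta;\xi)=(3-\zeta\theta_I)X/2$. Assumptions 1 and 3 hold, and the excess risk is
$$\frac{\mathcal R(1)}4S(\theta),\qquad S(\theta)=\frac1p\sum_{i=1}^p(1-v_i\theta_i)\in[0,2].$$

Generate the data by the sticky chain with $q=X^{-\kappa\tau}$. For $\kappa=0$ it is i.i.d. In general, $\bar q\ge(1-\varrho)/(1+\kappa)\ge1/4$, and $\bar q$ does not depend on $v$. For $\kappa>0$ we have $P_v(q\le t)\le t^{1/\kappa}$, so Lemma 3 gives Assumption 2.

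Suppose $v$ and $v'$ differ in one coordinate. Since $f_\pm\ge\frac34x^{-\tau-1}$, (11) gives $\chi^2(P_v^q\|P_{v'}^q)\le C\epsilon^2/p$. The trajectory is a function of its initial state, $T$ draws from $P_v^q$, and independent uniforms. By Pinsker's inequality, the two trajectory laws are within total variation $\varrho+C\epsilon\sqrt{T/p}\le C\epsilon_0$. Fix $\epsilon_0$ so that this is at most $1/2$.

Under a uniform prior on $v$, every estimator then has $\mathbb E[v_i\widehat\theta_i]\le1/2$ for each $i$. Hence $\mathbb E\,S(\widehat\theta)\ge1/2$, and so $\mathbb P\{S(\widehat\theta)\ge1/4\}\ge1/8$. This holds for at least one $v$, and (11) completes the proof. □

## H Proof of Theorem 1

**Upper bounds.** The excess risk is at most $2\sup_\theta|\widehat R_\Psi-R|$. For $\Phi(x)=x\wedge U$, (3) and Lemma 1 with $M=U^{1-c}$ give error $C\sigma U^{1-\tau}=C\sigma n^{-r_0}$. Theorem 2(i), with $\gamma$ close to $1$, gives nondecreasing truncations attaining every exponent below $r_{\rm mon}$. Theorem 3 settles the unrestricted class in both directions.

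**Reduction to Lemma 4.** Suppose $(\Psi_T)$ attains $r\in(0,1/2)$, and put $\epsilon=T^{-r}$. Let $\Theta$ consist of two opposite unit vectors. Giving them the constant losses $1$ and $2$ shows that $\Psi_T(1)<\Psi_T(2)$. We normalize these values to $0$ and $1$.

Let $(Z_t)$ be a process as in Lemma 4. Give one parameter the loss $Z_t$. Give the other an independent i.i.d. loss $Z_t'\in\{1,2\}$ with $\mathbb P(Z'_t=2)=\mu_s\pm2\epsilon$. Assumptions 1–3 hold, and the two risks differ by $2\epsilon$. For either sign, the criterion must therefore rank the parameters correctly with probability at least $19/20$.

Since $r<1/2$, the average of $\Psi_T(Z_t')$ is within $\epsilon$ of its mean with probability $1-o(1)$, uniformly in $s$. Combining the two signs proves (4). Take $\Phi,\mathcal L$ from Lemma 4, and $F,A$ from (6). Both (5) and (7) hold.

**Concave-type truncations.** Here $\Psi_T(u)\le u-1$ for $u\ge2$, so $\Phi(x)\le x$. With $V=T^{1/(2d)}$, (5) gives
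$$CT^{-r}\log T\ge\int_V^\infty(x-\Phi)x^{-\tau-1}dx\ge\frac{V^{1-\tau}}{\tau-1}-CV^{-d}\,T^{1/2-r}\log T.$$
Since $V^{1-\tau}=T^{-r_0}$ and $V^{-d}=T^{-1/2}$, we obtain $r\le r_0$.

**Monotone truncations.** Here $\Phi\ge0$. Hence $|\mathcal L(s)|\le\mathcal L(\Re s)$, and $\mathcal L$ is decreasing and log-convex on $(0,\infty)$.

By (7), there is a largest real $s_0\ge1$ with $|F(s_0)|\ge1/2$, and $s_0<\tau$. Put $s_1=s_0+1/\log T$. Since $|F(s_1)|<1/2$, we have $\mathcal L(s_1)\le C\log T$. By (5), $\mathcal L(c)\le CT^{1/2-r}\log T$. Log-convexity and $s_1-c\ge1-c$ now give
$$|F(s_1+z)|\le T^{A\max(-\Re z,0)+o(1)},\qquad \Re z>-(1-c).$$
Apply Lemma 5 to $H_T(z)=F(s_1+z)$ with $a=\tau-1$, $h=r$ and $z_T=-1/\log T$. Its condition on $[a,\infty)$ follows from (7), because $s_1+a\ge\tau$. We obtain $r\le\frac\pi2(\tau-1)A$, that is, $r\le r_{\rm mon}$.

**Strict ordering.** Write $w=1-2r_0=\sin\vartheta$ with $0<\vartheta<\pi/2$. Then
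$$1-2r_{\rm mon}=\frac{w}{w+\frac\pi2(1-w)}<w,\qquad 1-2r_*=\frac{2\vartheta}\pi>0.$$
These give $r_0<r_{\rm mon}$ and $r_*<1/2$. The inequality $r_{\rm mon}<r_*$ rearranges to $1/\sin\vartheta-1/\vartheta<1-2/\pi$. It holds because the left side is strictly increasing on $(0,\pi/2]$ and equals the right side at $\pi/2$. □
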